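\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example*}{Running Example}

\title{The Interpolating Information Criterion from\\ a Single Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolating information criterion of Hodgkinson et al.\ rests on an expansion of the Bayes free energy of an overparameterized model in two temperatures. The existing derivation uses the coarea formula, a fibration theorem, differentiation of integrals over moving manifolds, and Laplace's method on a Riemannian manifold. We give a proof that needs none of these. One change of variables near the interpolator reduces the problem to Euclidean Laplace integrals, and an elementary bound removes the rest of the parameter space. The proof dispenses with the original integrability hypothesis and gives an error bound that is uniform in both temperatures. We also make explicit the control at infinity that the original argument takes for granted, and show that the expansion can fail without it.
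\end{abstract}

\section{Introduction}

Bayesian \emph{model selection} ranks candidate models by their marginal likelihood, or equivalently by its negative logarithm, the \emph{Bayes free energy}. This integral is rarely available in closed form, so one works with an asymptotic surrogate such as the Bayesian information criterion \cite{schwarz}. That criterion presumes an isolated maximum of the likelihood. When the number of parameters $d$ exceeds the number $N$ of scalar observations, there is typically a whole manifold $\cM$ of parameters that fit the data exactly, and another approximation is required.

Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} found one by giving the likelihood a temperature $\gamma$ and the prior a temperature $\tau$. Their main result \cite[Theorem~1]{iic} is that, when $\gamma\to0^+$ and afterwards $\tau\to0^+$, the free energy differs by $\cO(\gamma)+\cO(\tau)$ from\footnote{The statement in \cite{iic} has $\log(\tau\pi)$ in place of $\log(2\pi\tau)$. The exact formula \eqref{eq:Linear} for linear regression shows that this is a misprint. The criterion itself is unaffected.}
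\begin{equation}
\label{eq:Fbar}
\bar{\cF}_{n,\tau}=\underbrace{\frac{R(\theta^\star)-R(\theta_0)}{\tau}}_{\text{regularization}}
+\underbrace{\frac12\log\det J(\theta^\star)}_{\text{sharpness}}
+\underbrace{\frac12\log\frac{\det\nabla^2_{\cM}R(\theta^\star)}{\det\nabla^2R(\theta_0)}}_{\text{curvature}}
+\frac N2\log(2\pi\tau).
\end{equation}
Here $R$ is the negative log-prior, $\theta_0$ is its minimizer, $\theta^\star$ is its minimizer on $\cM$, and $J=DF\,DF^\top$, where $F(\theta)$ is the vector of predictions on the training inputs. Optimizing over $\tau$ produces the \emph{interpolating information criterion} (IIC).

The proof in \cite{iic} pushes the prior forward to data space, proves that a truncation of the resulting density is smooth, and then approximates an integral over $\cM$. Later work on PAC-Bayes bounds \cite{pac} and on linear interpolators \cite{hu} builds on this construction, called \emph{Bayesian duality}. We know of no other proof of the general theorem.

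Our main contribution is a short and elementary proof. Only a neighborhood of $\theta^\star$ contributes to \eqref{eq:Fbar}, and there we may use the coordinates
\begin{equation}
\label{eq:Chart}
\Phi(\theta)=\big(\underbrace{F(\theta)-y}_{\text{residual }u},\ \underbrace{U^\top(\theta-\theta^\star)}_{\text{tangential part }v}\big),
\end{equation}
where $y$ is the vector of labels and the columns of $U$ are an orthonormal basis of $\ker DF(\theta^\star)$. The likelihood depends on $u$ alone, and $\cM$ becomes the flat set $\{u=0\}$. Integrating in $u$ sets $u=0$, integrating in $v$ gives the Hessian of $R$ along $\cM$, and the Jacobian of $\Phi$ gives the sharpness term. Every point away from $\theta^\star$ is exponentially suppressed by either the prior or the likelihood. The deepest result we quote is the inverse function theorem.

A second contribution is a precise statement. We bound the error by $\cO(\tau+\gamma/\tau^2)$ jointly in the two temperatures, which contains the iterated limit. We also state conditions on the tails of the loss and the prior. The original proof discards these tails without hypotheses that justify doing so, and the theorem is false if its printed assumptions are read literally (Appendix~\ref{sec:Counter}). Our results cover every model for which the tail estimates of the original proof are valid (Section~\ref{sec:Scope}).

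Section~\ref{sec:Prelim} fixes the setting and proves the form of Laplace's method that we need. Section~\ref{sec:Coordinates} treats the coordinates \eqref{eq:Chart} and the integral over the residual. Section~\ref{sec:IIC} proves the expansion (Theorem~\ref{thm:Main}), and Section~\ref{sec:Discussion} compares the statement and the proof with earlier work.

\section{Preliminaries}
\label{sec:Prelim}

We follow the setting of \cite{iic}. Let $\Theta\subseteq\RR^d$ and $\cY\subseteq\RR^m$ be Borel sets, with $\cY$ contained in the closure of its interior. A predictor $f(\cdot,\theta)$ and data $(x_i,y_i)_{i=1}^n$ determine $F(\theta)=(f(x_i,\theta))_{i=1}^n$ and $y=(y_i)_{i=1}^n$. Both lie in $\cY^n\subseteq\RR^N$, where $N=mn<d$. The loss $\ell:\cY\times\cY\to[0,\infty)$ vanishes exactly on the diagonal, and $L(z,w)=\sum_i\ell(z_i,w_i)$. Given predictions $z$, the \emph{Gibbs likelihood} is
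\[
p_\gamma(y\mid z)=c_\gamma(z)e^{-L(z,y)/\gamma},\qquad c_\gamma(z)^{-1}=\int_{\cY^n}e^{-L(z,w)/\gamma}\,\dd w,
\]
where the last integral is assumed finite. For a prior density $\pi=e^{-R}$ on $\Theta$ and $0<\tau\le1$, let $\pi_\tau\propto e^{-R/\tau}$. The marginal likelihood and the free energy are
\begin{equation}
\label{eq:Z}
\cZ_{n,\gamma,\tau}=\frac{\int_\Theta p_\gamma(y\mid F(\theta))\,e^{-R(\theta)/\tau}\,\dd\theta}{\int_\Theta e^{-R(\theta)/\tau}\,\dd\theta},\qquad
\cF_{n,\gamma,\tau}=-\log\cZ_{n,\gamma,\tau}.
\end{equation}
Implied constants may depend on the model and the data, but never on $\gamma$ or $\tau$ unless we say so.

\subsection{Interpolators}

The set of exact fits is $\cM=F^{-1}(y)$. Our first two assumptions are the parts of \cite[Assumptions~1--3]{iic} that we use. As in the Laplace approximations of \cite{iic}, the points $\theta_0,\theta^\star$ below are understood to be interior to $\Theta$, and $y$ to be interior to $\cY^n$.

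\begin{assumption}[\textsc{Uniqueness}]
\label{ass:Unique}
The function $R$ has a unique minimizer $\theta_0$ on $\Theta$ and a unique minimizer $\theta^\star$ on $\cM$.
\end{assumption}

Where $DF$ has rank $N$, put $J=DF\,DF^\top$ and let $\Pi=I-DF^\top J^{-1}DF$ be the orthogonal projection onto $\ker DF$. Let $U\in\RR^{d\times(d-N)}$ have orthonormal columns spanning $\ker DF(\theta^\star)$, so that $\Pi(\theta^\star)=UU^\top$. The \emph{manifold Hessian} is the tangential derivative of the projected gradient:\footnote{This is the usual Riemannian Hessian, as in \cite[Appendix~B]{iic}. In the formula displayed in \cite[Section~4]{iic}, the term containing the derivative of $\Pi$ is misprinted with the opposite sign.}
\begin{equation}
\label{eq:Hess}
\nabla^2_{\cM}R(\theta^\star)=U^\top D(\Pi\nabla R)(\theta^\star)\,U.
\end{equation}

\begin{assumption}[\textsc{Regularity}]
\label{ass:Reg}
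The maps $F$, $\pi$ and $L$ are continuous, and:
\begin{enumerate}
\item[(a)] $F$ is $\cC^4$ near $\theta^\star$, $R$ is $\cC^4$ near $\theta_0$ and $\theta^\star$, and $L$ is $\cC^4$ near $(y,y)$;
\item[(b)] $J(\theta^\star)$, $\nabla^2_{\cM}R(\theta^\star)$, $\nabla^2R(\theta_0)$ and $\nabla_z^2L(z,y)|_{z=y}$ are non-singular;
\item[(c)] $\limsup_{\gamma\to0^+}\cZ_{n,\gamma,1}<\infty$.
\end{enumerate}
\end{assumption}

\begin{example*}[\textsc{Linear Regression}]
Take $\Theta=\RR^d$, $\cY=\RR$, $\ell(z,w)=(z-w)^2$, a standard normal prior, and $F(\theta)=X\theta$ with $X$ of rank $N$. Both assumptions hold, with $\theta_0=0$, $J=XX^\top$, $\theta^\star=X^\top J^{-1}y$ and $\nabla^2_{\cM}R(\theta^\star)=I$.
\end{example*}

\subsection{Laplace Approximation}

Every integral below is evaluated with the same lemma. It is the classical Laplace approximation with its usual Taylor-expansion proof, except that we record the dependence on the amplitude. For one-dimensional integrals, finer two-parameter results are due to Fulks \cite{fulks} and Pederson \cite{pederson}.

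\begin{lemma}[\textsc{Laplace Approximation}]
\label{lem:Laplace}
Let $B=\{x\in\RR^k:\|x\|\le\rho\}$. Let $h\in\cC^4(B)$ satisfy $h(0)=0$ and $h(x)\ge c\|x\|^2$ for some $c>0$. Let $\phi\in\cC^2(B)$ satisfy $\|\nabla\phi\|,\|\nabla^2\phi\|\le M$ for some $M\ge1$. For $0<t\le M^{-2}$,
\[
\int_Be^{-h(x)/t-\phi(x)}\,\dd x=\frac{(2\pi t)^{k/2}e^{-\phi(0)}}{\sqrt{\det\nabla^2h(0)}}\,[1+\cO(M^2t)],
\]
with a constant depending only on $k$, $\rho$, $c$ and an upper bound for $\|h\|_{\cC^4}$.
\end{lemma}

\begin{proof}
We may assume $\phi(0)=0$. Put $\epsilon=M\sqrt t\le1$, substitute $x=\sqrt t\,\xi$, and write $h(x)/t+\phi(x)=q(\xi)+\Delta(\xi)$, where $q(\xi)=\frac12\xi^\top\nabla^2h(0)\xi$. Since $\nabla h(0)=0$, Taylor's theorem gives
\[
\Delta=P+\cO\big(\epsilon^2(1+\|\xi\|^4)\big),\qquad
P(\xi)=\sqrt t\,\Big(\nabla\phi(0)\cdot\xi+\tfrac16D^3h(0)[\xi,\xi,\xi]\Big)=\cO\big(\epsilon(1+\|\xi\|^3)\big).
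\]
Both $q$ and $q+\Delta$ are at least $c\|\xi\|^2-\|\xi\|$, so $|e^{-q-\Delta}-e^{-q}(1-\Delta)|\le\frac12\Delta^2e^{\|\xi\|-c\|\xi\|^2}$. Hence
\[
e^{-q-\Delta}=e^{-q}-Pe^{-q}+\cO\big(\epsilon^2(1+\|\xi\|^8)e^{\|\xi\|-c\|\xi\|^2}\big).
\]
Integrate over $\|\xi\|\le\rho/\sqrt t$. The first term gives $(2\pi)^{k/2}(\det\nabla^2h(0))^{-1/2}+\cO(t)$ by Chebyshev's inequality. The second is odd and gives zero. The third gives $\cO(\epsilon^2)$. As $\det\nabla^2h(0)$ is bounded above, the relative error is also $\cO(\epsilon^2)$.
\end{proof}

\section{Residual Coordinates}
\label{sec:Coordinates}

We first check that \eqref{eq:Chart} is a change of variables, and that it produces both determinants at $\theta^\star$ in \eqref{eq:Fbar}.

\begin{lemma}[\textsc{Change of Variables}]
\label{lem:Chart}
Under Assumptions \ref{ass:Unique} and \ref{ass:Reg}, the map $\Phi$ has a local $\cC^4$ inverse $\Psi(u,v)$ with $\Psi(0,0)=\theta^\star$ and $F(\Psi(u,v))=y+u$. Writing $j=|\det D\Psi|$ and $\psi(v)=\Psi(0,v)$, we have
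\[
j(0,0)=(\det J(\theta^\star))^{-1/2},\qquad\nabla^2(R\circ\psi)(0)=\nabla^2_{\cM}R(\theta^\star).
\]
\end{lemma}

\begin{proof}
Since $DF(\theta^\star)U=0$ and $U^\top U=I$, at $\theta^\star$ we have
\[
D\Phi\,D\Phi^\top=\begin{pmatrix}J(\theta^\star)&0\\0&I\end{pmatrix},\qquad
D\Phi\,U=\begin{pmatrix}0\\I\end{pmatrix}.
\]
The first identity and the inverse function theorem give $\Psi$ and the value of $j(0,0)$. The second gives $D\psi(0)=U$.

Because $F\circ\psi$ is constant, the columns of $D\psi$ lie in $\ker DF$, and so
\[
\nabla(R\circ\psi)(v)=D\psi(v)^\top(\Pi\nabla R)(\psi(v)).
\]
This gradient vanishes at the minimizer $v=0$, so $(\Pi\nabla R)(\theta^\star)=UU^\top\nabla R(\theta^\star)=0$. Differentiating once more at $v=0$, the product rule therefore leaves only the term \eqref{eq:Hess}.
\end{proof}

Next we show that, as a function of the residual, the likelihood approximates a unit mass at zero. For this, the integral defining $c_\gamma$ must receive a negligible contribution from infinity.

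\begin{assumption}[\textsc{Tails of the Loss}]
\label{ass:Loss}
For some compact $E\subseteq\cY^n$, we have $\int_{\cY^n\setminus E}e^{-L(z,w)/\gamma}\,\dd w=\cO(\gamma^{N/2+1})$ as $\gamma\to0^+$, uniformly for $z$ near $y$.
\end{assumption}

This holds trivially if $\cY$ is compact. The integral is exponentially small if, for some $\delta>0$, $L(z,w)\ge\delta\log(2+\|w\|)$ for $w\notin E$ and $z$ near $y$. In particular, the assumption covers the squared and gamma regression losses used in \cite{iic}.

\begin{lemma}[\textsc{Cold Likelihood}]
\label{lem:Cold}
Let Assumptions \ref{ass:Reg} and \ref{ass:Loss} hold, and fix a sufficiently small $\rho>0$. Uniformly over $\phi$ and $M$ as in Lemma~\ref{lem:Laplace}, as $M^2\gamma\to0^+$,
\[
\int_{\|u\|\le\rho}p_\gamma(y\mid y+u)\,e^{-\phi(u)}\,\dd u=e^{-\phi(0)}[1+\cO(M^2\gamma)].
\]
\end{lemma}

\begin{proof}
Let $H(z)=\nabla_w^2L(z,w)|_{w=z}$. Since $L(z,\cdot)$ attains its minimum value $0$ at $z$,
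\[
L(z,w)=\tfrac12(w-z)^\top H(z)(w-z)+\cO(\|w-z\|^3)
\]
uniformly for $z,w$ near $y$. Setting $w=y$ shows that $H(y)=\nabla_z^2L(z,y)|_{z=y}$, which is non-singular and hence positive definite. So for small $\rho$ there is $c>0$ with $L(z,w)\ge c\|w-z\|^2$ for all $z,w$ within $2\rho$ of $y$.

For $\|z-y\|\le\rho$, split the integral defining $c_\gamma(z)^{-1}$. Lemma~\ref{lem:Laplace} with $h=L(z,z+\cdot)$ and $\phi=0$ evaluates the part where $\|w-z\|\le\rho$. The rest of $E$ contributes an exponentially small amount, since $L$ has a positive lower bound on the compact set $\{(z,w):\|z-y\|\le\rho,\ w\in E,\ \|w-z\|\ge\rho\}$. Assumption~\ref{ass:Loss} bounds what remains. Thus, uniformly for $\|z-y\|\le\rho$,
\begin{equation}
\label{eq:Norm}
c_\gamma(z)=(2\pi\gamma)^{-N/2}\sqrt{\det H(z)}\,[1+\cO(\gamma)].
\end{equation}
Insert this into the integral in the statement. Then apply Lemma~\ref{lem:Laplace} with $h(u)=L(y+u,y)$, and with $\phi(u)-\frac12\log\det H(y+u)$ in place of $\phi$; its first two derivatives are $\cO(M)$. The Gaussian constants cancel because $\nabla^2h(0)=H(y)$.
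\end{proof}

\section{The Interpolating Information Criterion}
\label{sec:IIC}

It remains to exclude parameters at infinity that compete with $\theta_0$ or $\theta^\star$. The following is the usual separation condition of Laplace's method (compare \cite[Assumption~2.1]{ievlev}), written for two temperatures.

\begin{assumption}[\textsc{Tails of the Prior}]
\label{ass:Prior}
There are a compact $K\subseteq\Theta$ and $\delta>0$ such that every $\theta\in\Theta\setminus K$ satisfies $R(\theta)\ge R(\theta_0)+\delta$, as well as
\begin{equation}
\tag{SEP}\label{eq:SEP}
R(\theta)\ge R(\theta^\star)+\delta\qquad\text{or}\qquad p_\gamma(y\mid F(\theta))\le e^{-\delta/\gamma}\ \text{ for all }\gamma\le\delta.
\end{equation}
\end{assumption}

This holds for every $F$ and $\ell$ if $\Theta$ is compact, or if $\Theta$ is closed and $\pi(\theta)\to0$ as $\|\theta\|\to\infty$. Note that \eqref{eq:SEP} remains true when $\delta$ is decreased.

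\begin{theorem}
\label{thm:Main}
Under Assumptions \ref{ass:Unique}--\ref{ass:Prior}, there are $C,\varepsilon>0$ such that
\[
|\cF_{n,\gamma,\tau}-\bar{\cF}_{n,\tau}|\le C\Big(\tau+\frac{\gamma}{\tau^2}\Big)\qquad\text{whenever }\ \tau+\frac{\gamma}{\tau^2}\le\varepsilon,
\]
where $\bar{\cF}_{n,\tau}$ is given by \eqref{eq:Fbar}. In particular, $\cF_{n,\gamma,\tau}=\bar{\cF}_{n,\tau}+\cO(\gamma)+\cO(\tau)$ when first $\gamma\to0^+$ with $\tau$ fixed, and then $\tau\to0^+$.
\end{theorem}

\begin{proof}
\emph{Near the interpolator.} By Lemma~\ref{lem:Chart}, $h(v)=R(\psi(v))-R(\theta^\star)$ has a non-degenerate minimum at $0$. Choose $\rho$ so small that Lemma~\ref{lem:Cold} applies, $h(v)\ge c\|v\|^2$ for $\|v\|\le\rho$ and some $c>0$, and $\Psi$ and $R\circ\Psi$ are $\cC^4$ on a neighborhood of $Q=\{(u,v):\|u\|,\|v\|\le\rho\}$. Let $V=\Psi(Q)$. Then
\begin{align}
\int_Vp_\gamma(y\mid F(\theta))\,e^{-R(\theta)/\tau}\,\dd\theta
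&=\int_{\|v\|\le\rho}\int_{\|u\|\le\rho}p_\gamma(y\mid y+u)\,e^{-R(\Psi(u,v))/\tau}j(u,v)\,\dd u\,\dd v\notag\\
&=[1+\cO(\gamma/\tau^2)]\int_{\|v\|\le\rho}e^{-R(\psi(v))/\tau}j(0,v)\,\dd v\notag\\
&=\frac{(2\pi\tau)^{(d-N)/2}e^{-R(\theta^\star)/\tau}}{\sqrt{\det J(\theta^\star)\det\nabla^2_{\cM}R(\theta^\star)}}\,[1+\cO(\tau+\gamma/\tau^2)].\label{eq:Near}
\end{align}
The second line is Lemma~\ref{lem:Cold} with $\phi=R(\Psi(\cdot,v))/\tau-\log j(\cdot,v)$, for which $M=\cO(1/\tau)$ uniformly in $v$. The third is Lemma~\ref{lem:Laplace} with $t=\tau$ and $\phi=-\log j(0,\cdot)$, together with Lemma~\ref{lem:Chart}.

\smallskip
\emph{Away from the interpolator.} We claim that, after decreasing $\delta$, \eqref{eq:SEP} holds on all of $\Theta\setminus V$. By compactness, it suffices to verify it, for some $\delta$, near each point $\bar\theta$ of $K\setminus\operatorname{int}V$. If $\bar\theta\in\cM$, then $R(\bar\theta)>R(\theta^\star)$, and the first alternative holds nearby by continuity. Otherwise $L(F(\bar\theta),y)=4\eta$ for some $\eta>0$. For $\theta$ near $\bar\theta$ we then have $L(F(\theta),y)\ge3\eta$, while $L(F(\theta),\cdot)\le\eta$ on a fixed neighborhood $W$ of $F(\bar\theta)$ in $\cY^n$. The set $W$ has positive volume $|W|$, so $p_\gamma(y\mid F(\theta))\le e^{-2\eta/\gamma}/|W|\le e^{-\eta/\gamma}$ for small $\gamma$. This proves the claim.

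Write $e^{-R/\tau}=e^{-\beta R}\pi$, where $\beta=1/\tau-1>0$. Splitting the integral according to the two alternatives in \eqref{eq:SEP} gives
\[
\int_{\Theta\setminus V}p_\gamma(y\mid F(\theta))\,e^{-R(\theta)/\tau}\,\dd\theta
\le e^{-\beta(R(\theta^\star)+\delta)}\cZ_{n,\gamma,1}+e^{-\beta R(\theta_0)-\delta/\gamma}
=\cO\big(e^{-(R(\theta^\star)+\delta)/\tau}\big),
\]
by Assumption~\ref{ass:Reg}(c) and $\gamma\le\tau^2$. This is absorbed by the error in \eqref{eq:Near}, so the right side of \eqref{eq:Near} also evaluates the whole numerator of \eqref{eq:Z}.

\smallskip
\emph{Normalizing the prior.} Lemma~\ref{lem:Laplace} applies to $R-R(\theta_0)$ on a small ball about $\theta_0$. Outside this ball, $R\ge R(\theta_0)+\delta'$ for some $\delta'>0$: on $K$ this follows from compactness and uniqueness, and off $K$ from Assumption~\ref{ass:Prior}. The integral of $e^{-\beta R}\pi$ outside the ball is therefore at most $e^{-\beta(R(\theta_0)+\delta')}$, and
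\begin{equation}
\label{eq:PriorNorm}
\int_\Theta e^{-R(\theta)/\tau}\,\dd\theta=\frac{(2\pi\tau)^{d/2}e^{-R(\theta_0)/\tau}}{\sqrt{\det\nabla^2R(\theta_0)}}\,[1+\cO(\tau)].
\end{equation}
Dividing \eqref{eq:Near} by \eqref{eq:PriorNorm} and taking logarithms proves the theorem.
\end{proof}

The theorem also determines what happens for priors with arbitrary tails. Let $P_{\gamma,\tau}$ denote the posterior distribution, whose density is proportional to $p_\gamma(y\mid F(\theta))\pi_\tau(\theta)$.

\begin{corollary}
\label{cor:Exact}
Under Assumptions \ref{ass:Unique}--\ref{ass:Loss} alone, for any compact $K\subseteq\Theta$ with $\theta_0$ and $\theta^\star$ in its interior, as $\tau+\gamma/\tau^2\to0^+$,
\[
\cF_{n,\gamma,\tau}=\bar{\cF}_{n,\tau}+\log\frac{P_{\gamma,\tau}(K)}{\pi_\tau(K)}+\cO(\tau+\gamma/\tau^2).
\]
\end{corollary}

\begin{proof}
Replace $\Theta$ by $K$ and condition the prior on $K$. This preserves Assumptions \ref{ass:Unique}--\ref{ass:Loss} and $\bar{\cF}_{n,\tau}$, makes Assumption~\ref{ass:Prior} trivial, and multiplies $\cZ_{n,\gamma,\tau}$ by $P_{\gamma,\tau}(K)/\pi_\tau(K)$. Now apply Theorem~\ref{thm:Main}.
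\end{proof}

The criterion follows as in \cite{iic}. If $\theta^\star\ne\theta_0$, then \eqref{eq:Fbar} is minimized at $\tau=\frac2N[R(\theta^\star)-R(\theta_0)]$, and $\frac2N\inf_{\tau>0}\bar{\cF}_{n,\tau}=\mathrm{IIC}+1+\log(4\pi)$, where
\[
\mathrm{IIC}=\log[R(\theta^\star)-R(\theta_0)]+\frac1N\log\det J(\theta^\star)+\frac1N\log\frac{\det\nabla^2_{\cM}R(\theta^\star)}{\det\nabla^2R(\theta_0)}-\log N.
\]

\begin{example*}[\textsc{Exact Free Energy}]
In linear regression, $\cZ_{n,\gamma,\tau}$ is the $\mathcal N(0,\tau J+\frac\gamma2I)$ density at $y$. For $\gamma\le\tau^2\le1$,
\begin{equation}
\label{eq:Linear}
\begin{aligned}
\cF_{n,\gamma,\tau}&=\tfrac12y^\top(\tau J+\tfrac\gamma2I)^{-1}y+\tfrac12\log\det\big(2\pi(\tau J+\tfrac\gamma2I)\big)\\
&=\bar{\cF}_{n,\tau}-\frac{\gamma}{4\tau^2}\|J^{-1}y\|^2+\cO(\gamma/\tau).
\end{aligned}
\end{equation}
The order $\gamma/\tau^2$ in Theorem~\ref{thm:Main} therefore cannot be improved.
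\end{example*}

\section{Discussion}
\label{sec:Discussion}

\subsection{Scope of the Theorem}
\label{sec:Scope}

Theorem~\ref{thm:Main} allows nonlinear predictors, non-compact $\cM$, and general losses whose normalizing constant depends on the prediction, as does \cite[Theorem~1]{iic}. It omits the hypothesis that $\pi\,(\det J)^{-1/2}$ is integrable, asks for full rank at a single point, and uses only four derivatives, locally.

Assumptions \ref{ass:Loss} and \ref{ass:Prior} are not listed in \cite{iic}. The proof there relies instead on three estimates, which do not all follow from its listed hypotheses:
\begin{enumerate}
\item[(I)] \textbf{The likelihood normalizer.} Laplace's formula \eqref{eq:Norm} is used under an integral in $z$. Its validity uniformly near $y$ is equivalent to Assumption~\ref{ass:Loss}. We proved one direction. For the other, subtract the integral over $\|w-z\|\le\rho$ and let $E$ be the closed ball of radius $2\rho$ about $y$.
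\item[(II)] \textbf{The prior normalizer.} Laplace's formula \eqref{eq:PriorNorm} is used on all of $\Theta$. By Lemma~\ref{lem:Laplace}, it implies $\pi_\tau(K)=1+\cO(\tau)$ for every neighborhood $K$ of $\theta_0$.
\item[(III)] \textbf{Truncation.} The conclusion of \cite[Lemma~4]{iic} is that $\log P_{\gamma,\tau}(K)$ is exponentially small in $1/\tau$ for some compact $K$. This remains true when $K$ is enlarged.
\end{enumerate}
Whenever (I)--(III) hold, the extra term in Corollary~\ref{cor:Exact} is $\cO(\tau)$ and the expansion follows, whether or not Assumption~\ref{ass:Prior} is satisfied. Thus no case established by the original argument is lost.

\subsection{Relation to Earlier Proofs}

Table~\ref{tab:Compare} lists what replaces each part of the original derivation. The saving comes from localizing first. The proof in \cite{iic} identifies the $\gamma\to0^+$ limit along a large compact portion of $\cM$, which requires understanding how the level sets of $F$ vary there. The second limit then discards everything except a neighborhood of $\theta^\star$. An upper bound suffices for the discarded part, and Assumption~\ref{ass:Reg}(c) already supplies one.

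\begin{table}[ht]
\centering
\small
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
\textbf{Task}&\textbf{Proof in \cite{iic}}&\textbf{Present proof}\\
\midrule
Separating the residual&Coarea formula and Hausdorff measure&One change of variables and Fubini's theorem\\[2pt]
Regularity in the residual&Ehresmann's fibration theorem and the Leibniz rule on moving manifolds&Chain rule\\[2pt]
Integrating along $\cM$&Exponential maps, a partition of unity and Laplace's method&Laplace's method on a ball\\[2pt]
Discarding the tails&Breitung's compactification lemma&A pointwise bound from \eqref{eq:SEP}\\
\bottomrule
\end{tabularx}
\caption{\label{tab:Compare}Ingredients of the two proofs.}
\end{table}

The individual devices used here are classical. The closest precedent is the work of Tierney, Kass and Kadane \cite{tkk}, who use Laplace's method to approximate the density of a nonlinear function of the parameter, assuming that its Jacobian has full rank near the mode. The density of $F(\theta)$ under $\pi_\tau$, evaluated at $y$, is formally the value of $\cZ_{n,\gamma,\tau}$ at $\gamma=0$, and the idea of computing such a density locally should be credited to them. Laplace's method for a manifold of minimizers was developed by Hwang \cite{hwang} using tubular neighborhoods. De Bortoli and Desolneux \cite{dbd} obtained rates using the coarea formula, and Ievlev \cite{ievlev} treats stratified sets of minimizers. Bounding a tail by its value at a fixed temperature is also standard; see, for instance, \cite[Lemma~2.2]{ievlev}. Our contribution is to show that one chart and this tail bound suffice for the full two-temperature theorem of \cite{iic}, with a joint error estimate.

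\appendix

\section{Counterexamples without Tail Conditions}
\label{sec:Counter}

These examples are not used in the proof. They show that neither tail assumption can simply be deleted. In both, $d=2$, $N=1$, $\cY=\RR$, $\theta=(s,t)$, $F(\theta)=s$ and $y=0$, so that $\cM=\{s=0\}$ and $J\equiv1$. All functions are $\cC^\infty$, and \cite[Assumptions~1--3]{iic} hold.

\paragraph{Tails of the prior.}
Take $\Theta=\RR^2$ and the squared loss, so Assumption~\ref{ass:Loss} holds. Let $\chi:\RR\to[0,1]$ be smooth, zero outside $(1,2)$ and equal to $1$ on $[\frac54,\frac74]$. Let $\pi\propto g+b$, where
\[
g(s,t)=e^{-((s-2)^2+t^2)/2},\qquad b(s,t)=\frac12\sum_{k\ge1}\chi(2^ks)\chi(t-3k).
\]
The sum is locally finite, and for each $s$ at most one term is nonzero. Where $b>0$ we have $0<s<1$, $t>4$ and $g+b\le e^{-8}+\frac12$. Hence $\theta_0=(2,0)$ and $\theta^\star=(0,0)$ are unique and non-degenerate, and $\bar{\cF}_{n,\tau}=2/\tau+\frac12\log(2\pi\tau)$. Since $\int b\,\dd t\le\frac12$, the marginal density of $s$ is bounded. So is $\cZ_{n,\gamma,1}$, which is a Gaussian average of that density.

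For $\gamma,\tau\le1$, choose $k\ge1$ with $\sqrt\gamma/2\le2^{-k}<\sqrt\gamma$. The $k$th term makes $b=\frac12$ on a rectangle of area at least $\sqrt\gamma/8$, on which $|s|\le2\sqrt\gamma$. There the likelihood is at least a constant multiple of $\gamma^{-1/2}$, and $\pi_\tau\ge2^{-1/\tau}/\int(g+b)$ because $g+b\le1$. Therefore $\cF_{n,\gamma,\tau}\le\tau^{-1}\log2+\cO(1)$ uniformly in $\gamma$. As $\log2<2$, even the leading term of \eqref{eq:Fbar} is wrong.

\paragraph{Tails of the loss.}
Take $\Theta=[-1,1]^2$, so Assumption~\ref{ass:Prior} holds, and let $\pi\propto e^{-(s-1/2)^2-t^2}$. For $k\ge2$ let $I_k=[k,k+k^{-5/4}]$. Put $\ell(z,w)=\lambda(w-z)$, where $\lambda$ is smooth and positive away from $0$, $\lambda(r)=r^2$ outside $\bigcup_kI_k$, and $\lambda=1/k$ on the middle third of $I_k$. The intervals have finite total length, so $c_\gamma^{-1}$ is finite. However, for $\gamma\le\frac12$,
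\[
c_\gamma^{-1}\ge\frac1{3e}\sum_{k\ge1/\gamma}k^{-5/4}\ge a\gamma^{1/4}
\]
for some $a>0$. Since $\ell(F(\theta),y)=s^2$ on $\Theta$, it follows that $\cZ_{n,\gamma,\tau}=\cO(\gamma^{1/4})$ for each fixed $\tau$. Thus Assumption~\ref{ass:Reg}(c) holds, yet $\cF_{n,\gamma,\tau}\to\infty$ as $\gamma\to0^+$.

\end{document}
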